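\documentclass[amsmath,amssymb,aps,prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\ct}{\chi_{\rm top}}

\begin{document}

\title{Lower Bounds on the Topological Susceptibility:\\
Local Equivariant Diffusion Models and Gapped Lattice Yang-Mills Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds on the topological susceptibility $\ct$, both for generative samplers and for the gauge theory they target.
Consider a gauge-equivariant sampler that starts from the Haar measure and whose output charge density depends on the input only within boxes of size $s$, on a lattice with $L>2s$. Whatever its weights, it has $\ct\ge 1/(12s^2)$ for two-dimensional U($N$), which is optimal. If it is nonsingular, it has $\ct\ge1/(64s^4)$ for four-dimensional SU($N$).
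For bounded charge densities, a similar bound holds for continuous-time diffusion with a bounded, Lipschitz, translation-covariant local drift.
For the four-dimensional SU($N$) Wilson theory we assume a finite-volume form of a mass gap $m$ above a unique vacuum, namely that the total thermal weight of the excited states is exponentially small. We deduce $\ct\ge c\,m^4$ along a sequence of volumes tending to infinity, for every quantized local charge density, even one smoothed over a full correlation length. The constant depends neither on $N$ nor on the lattice spacing. A continuum limit that is gapped in this sense therefore has a nonzero susceptibility.
\end{abstract}

\maketitle

\section{Introduction}

Markov chain simulations of lattice gauge theory almost stop changing the topological charge $Q$ as the continuum limit is approached \cite{Schaefer}. This freezing is a main motivation for gauge-equivariant normalizing flows \cite{Kanwar} and diffusion models \cite{Zhu}. Aarts \textit{et al.}~\cite{Aarts} have developed diffusion models for non-abelian groups, with a score given by a local equivariant network \cite{Favoni}. They point out that independently generated samples cannot freeze in the usual sense. In their two-dimensional U(2) experiments, $\ct$ starts at the Haar value $1/12$ and decreases towards its target, and longer trajectories are needed to reach the target at weak coupling.

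Independence does not by itself ensure that $Q$ fluctuates, since independent samples may all lie in one sector. Nor does it tell us how much work is needed to make $\ct$ as small as the continuum limit requires. Theoretical studies of local diffusion models have dealt with the accuracy of the score and with critical scalar fields \cite{Hu,Xi,DelBono}, and do not answer these questions.

There is a parallel question about the target. A nonzero $\ct$ in continuum Yang-Mills theory underlies the Witten-Veneziano formula for the $\eta'$ mass \cite{WV}. It is well established numerically \cite{Review} and can be derived semiclassically in deformed theories \cite{Unsal}. Positivity arguments give only $\ct\ge0$. Indeed, the correlator of the charge density is nonpositive at nonzero distance, so $\ct$ is what remains after a cancellation against a contact term \cite{Seiler}. We know of no earlier proof, even assuming a mass gap, that the remainder is positive in physical units.

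Here we treat both questions with one mechanism. Under twisted boundary conditions, $Q$ takes fractional values \cite{tHooft,vanBaal}. Gaiotto \textit{et al.}~\cite{GKKS} interpreted this as an anomaly and argued that a trivially gapped vacuum cannot persist at all $\theta$. Abe \textit{et al.}~\cite{Abe} derived the anomaly on the lattice. We turn it into inequalities at $\theta=0$. If an ensemble cannot detect a twist locally, $Q$ cannot be sharply defined, because its value would have to be both an integer and a fraction.

For samplers this gives Theorems~\ref{thm:finite} and \ref{thm:sde}. On a lattice much larger than its range, an equivariant sampler started from the Haar measure cannot collapse onto one sector, even if it was trained on frozen data. The price is that its range must grow like $\ct^{-1/D}$ in $D$ dimensions. For Yang-Mills theory it gives Theorem~\ref{thm:ym}, by which a finite-volume form of the mass gap implies $\ct\ge c\,m^4$ uniformly in the lattice spacing. This is a counterpart for topology of Chatterjee's theorem that a strong form of the mass gap implies confinement \cite{Chatterjee}.

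Several further ideas come from earlier work. Intersections of center vortices are known to carry fractional charge \cite{ER}. In one-dimensional particle systems, bounded charge fluctuations are known to force symmetry breaking \cite{AGL}. Our continuity argument in $\theta$ is modeled on flux insertion \cite{Oshikawa}.

Section~\ref{sec:charge} defines twists and charge densities. Samplers with finitely many steps are treated in Section~\ref{sec:finite}, and continuous time in Section~\ref{sec:sde}. Section~\ref{sec:ym}, which relies only on Section~\ref{sec:charge}, treats the Wilson theory. Two supporting proofs are given in the Appendices.

\section{Topological charge on twisted lattices}\label{sec:charge}

We use lattice units and a periodic lattice of side $L$ and volume $V=L^D$. Unequal sides occur only within proofs. We consider two cases:
\begin{itemize}
\item $D=2$ and $G={\rm U}(N)$, with center $Z={\rm U}(1)$;
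\item $D=4$ and $G={\rm SU}(N)$, $N\ge2$, with center $Z=\ZZ_N$ generated by $\omega=e^{2\pi i/N}$.
\end{itemize}
For any ensemble we set $\ct=\Var(Q)/V$, allowing the value $+\infty$.

\subsection{Local functions and twists}

A \emph{box} is a product of lattice intervals, none of which closes around the torus. It has \emph{size} $s$ if each interval has at most $s$ links. If $L>2s$, two boxes of size $s$ meet in a box or not at all. A measurable function is \emph{local} if it depends on the links of one box and is invariant under gauge transformations with values in $Z$.

A \emph{center field} $\lambda$ assigns an element of $Z$ to each link, and $\dd\lambda$ denotes its plaquettes. The elementary twist $B_a^\alpha$ equals $e^{2\pi i\alpha}\in Z$ on every $(12)$-plaquette with $(x_1,x_2)=a$, and equals $1$ on all other plaquettes. In four dimensions, $\bar B_b^{\alpha}$ is defined in the same way on the $(34)$-plaquettes with $(x_3,x_4)=b$. A \emph{twist} $B$ is a product of elementary twists.

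On any box we can write $B=\dd\lambda$, with $\lambda$ unique up to a center gauge transformation. Every local function therefore has a well-defined twisted version,
\begin{equation}\label{eq:twisted}
f(\mathbf U;B)=f(\lambda\mathbf U),\qquad \dd\lambda=B\ \text{on the box of } f .
\end{equation}
Applied to each term of the Wilson action, this imposes 't~Hooft's twisted boundary conditions.

\subsection{Charge densities}

Let $q$ be a real gauge-invariant function of the links in $[0,s_q]^D$, with translates $q_x$, and put $Q(\mathbf U;B)=\sum_xq_x(\mathbf U;B)$. In two dimensions we always take $q_x=\arg\det P_x/2\pi$, where $P_x$ is the plaquette. Then for every $\mathbf U$
\begin{equation}\label{eq:Q2}
Q(\mathbf U;B_a^\alpha)\in\ZZ+N\alpha .
\end{equation}
In four dimensions we call $q$ a \emph{charge density of range} $s_q$ if, for all $L>2s_q$ and Haar-almost every $\mathbf U$,
\begin{equation}\label{eq:Q4}
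Q(\mathbf U;B_a^{k/N}\bar B_b^{\,l/N})\in\ZZ-\frac{kl}{N},\qquad k,l\in\ZZ .
\end{equation}
We use no other property of the charge.

The standard example is L\"uscher's geometric density \cite{Luscher,GLSW}. For admissible fields, Eq.~\eqref{eq:Q4} is proved in Ref.~\cite{Abe}. Appendix~\ref{app:frac} shows that it holds for any local density whose untwisted sum is almost everywhere an integer and is correct on smooth fields. Smoothed densities are included as well, as noted below Eq.~\eqref{eq:pull}.

\section{Equivariant samplers of finite range}\label{sec:finite}

\subsection{Definitions and result}

A sampler returns $\mathbf U=\Phi(\mathbf U^0,\xi)$, where $\mathbf U^0$ is Haar distributed and $\xi$ is independent noise with an arbitrary law. We call it \emph{equivariant of span} $s$ if the following hold for each fixed $\xi$.
\begin{enumerate}
\item $\Phi$ commutes with gauge transformations with values in $Z$.
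\item Each output link $e$ depends only on the input in a box containing $e$. For each $x$, the boxes of all links entering $q_x$ lie in one box of size $s$.
\end{enumerate}
The first condition is weaker than full gauge equivariance.

The matrix $\Phi(\mathbf U^0)_eU_e^{0\dagger}$ is a local function, so Eq.~\eqref{eq:twisted} defines a twisted sampler $\Phi^B$. It obeys $\Phi(\lambda\mathbf U^0)_e=\lambda_e\Phi^B(\mathbf U^0)_e$ whenever $\dd\lambda=B$ on the box of $e$. Hence
\begin{equation}\label{eq:pull}
\sum_x(q_x\circ\Phi)(\mathbf U^0;B)=Q\big(\Phi^B(\mathbf U^0);B\big).
\end{equation}
We call the sampler \emph{nonsingular} if the output of every $\Phi^B$ has a density with respect to the Haar measure. This serves only to avoid the null set in Eq.~\eqref{eq:Q4}.

If $\Phi$ is deterministic, gauge equivariant, translation covariant and nonsingular, Eq.~\eqref{eq:pull} shows that $q\circ\Phi$ is again a charge density. This applies to any number of sufficiently small stout smearing steps, which are diffeomorphisms with or without a twist.

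Our main example of a sampler consists of $n$ updates
\begin{equation}
U_e\to\exp\!\big[i\big(\Delta t\,b_e(\mathbf U,t)+\sqrt{\Delta t}\,\eta_e\big)\big]U_e ,
\end{equation}
where $\eta_e$ is Gaussian and the gauge-covariant drift on $e=(x,\mu)$ depends on $x+[-R,R]^D$. This sampler is nonsingular and equivariant, with $s=s_q+2nR$. It includes the discretized reverse diffusion and unadjusted annealed Langevin dynamics, with or without score rescaling. Flows built from local invertible equivariant coupling layers are covered in the same way.

\begin{theorem}\label{thm:finite}
Consider an equivariant sampler of span $s$, nonsingular if $D=4$, and let $L>2s$. Its output satisfies
\begin{equation}\label{eq:main1}
\ct\ge\frac1{12\,s^2}\quad(D=2),\qquad \ct\ge\frac1{64\,s^4}\quad(D=4).
\end{equation}
Moreover, with an absolute constant $C$,
\begin{equation}\label{eq:atoms}
\max_{k\in\ZZ}\ \mathbb P(Q=k)\le C\sqrt N\,(s/L)^{D/2}.
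\end{equation}
\end{theorem}

We prove Eq.~\eqref{eq:main1} now and Eq.~\eqref{eq:atoms} in Appendix~\ref{app:atoms}.

\subsection{Proof of the variance bound}

Replace $\mathbf U^0$ by $z\mathbf U^0$, where $z$ is an independent uniform center field. This does not change its law. Fix $\mathbf U^0$ and $\xi$, and let $F(z;B)$ be Eq.~\eqref{eq:pull} evaluated at $z\mathbf U^0$. We write $F(z)$ in the untwisted case. For almost every $(\mathbf U^0,\xi)$, the rule \eqref{eq:Q2} or \eqref{eq:Q4} holds for $F$ at all $z$ and all the twists concerned. In four dimensions this is because there are only finitely many of them. Since conditioning can only lower the mean variance, it suffices to bound $\Var_zF$.

Expand each term of $F$ in the characters $z^{\mathcal C}=\prod_ez_e^{\mathcal C_e}$, where $\mathcal C$ is a chain of links with coefficients in $\ZZ$ or $\ZZ_N$. By center gauge invariance, only closed chains inside the box of that term occur. Such a chain bounds a surface $\Sigma$ in the box, and $\lambda^{\mathcal C}=B^\Sigma$. The number $B^\Sigma$ does not depend on the box, because a closed chain lying in two boxes bounds a surface in their intersection. Collecting terms gives
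\begin{equation}\label{eq:fourier}
F(z;B)=\sum_{\mathcal C}\hat F(\mathcal C)\,B^{\Sigma(\mathcal C)}z^{\mathcal C},\qquad
\Var_zF=\sum_{\mathcal C\ne0}|\hat F(\mathcal C)|^2,
\end{equation}
where every $\mathcal C$ fits in a box of size $s$. Define the linking number $n_a(\mathcal C)$ by $(B_a^\alpha)^{\Sigma}=e^{2\pi i\alpha n_a}$, and define $\bar n_b(\mathcal C)$ likewise. For a given $\mathcal C$, each is nonzero for at most $s^2$ values of its index.

Let $h$ be the function of period one with $h(t)=t(1-t)$ on $[0,1]$. A random variable $X\in\ZZ+t$ with $0\le t\le1$ satisfies $(X-t)(X-t+1)\ge0$. Therefore
\begin{equation}\label{eq:frac}
X\in\ZZ+t,\quad \langle X\rangle=0\qquad\Longrightarrow\qquad\langle X^2\rangle\ge h(t).
\end{equation}

In two dimensions, take $\Delta_a=F(z;B_a^\alpha)-F(z)$. It lies in $\ZZ+N\alpha$, and its mean is zero because the term $\mathcal C=0$ cancels. Parseval's identity and Eq.~\eqref{eq:frac} give
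\begin{equation}
\sum_{\mathcal C}|\hat F(\mathcal C)|^2\,|e^{2\pi i\alpha n_a(\mathcal C)}-1|^2\ge h(N\alpha).
\end{equation}
Integrating over $\alpha\in[0,1]$ yields $2\sum_{n_a\neq0}|\hat F|^2\ge1/6$. Summing over the $V$ values of $a$ yields $2s^2\Var_zF\ge V/6$, as claimed.

In four dimensions, put $B=B_a^{k/N}$ and $\bar B=\bar B_b^{\,l/N}$, and take
\begin{equation}\label{eq:mixed}
\Delta_{ab}=F(z;B\bar B)-F(z;B)-F(z;\bar B)+F(z).
\end{equation}
This has mean zero and lies in $\ZZ-kl/N$, so
\begin{equation}
\sum_{\mathcal C}|\hat F(\mathcal C)|^2\,|\omega^{kn_a(\mathcal C)}-1|^2\,|\omega^{l\bar n_b(\mathcal C)}-1|^2\ge h(kl/N).
\end{equation}
Now average over $k,l\in\ZZ_N$. For $k\ne0$, the number $kl/N$ is uniform on a subgroup of $\mathbb R/\ZZ$ of some order $p\ge2$. On that subgroup $h$ has mean $(1-p^{-2})/6\ge1/8$. Hence
\begin{equation}
4\sum_{n_a\ne0,\ \bar n_b\ne0}|\hat F(\mathcal C)|^2\ge\frac{1-1/N}{8}\ge\frac1{16}.
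\end{equation}
Summing over the $V$ pairs $(a,b)$ yields $4s^4\Var_zF\ge V/16$. \qed

\subsection{Sharpness and consequences}

The two-dimensional bound is attained for every $s$. Let $s$ divide $L$, with $L\ge3s$, and tile the lattice by $s\times s$ blocks. Let $\phi\in(-\pi,\pi]$ be the phase of the determinant of the holonomy around a block. Multiply the interior links of the block by phases, chosen as functions of its plaquette determinants, so that every plaquette has $\arg\det P=\phi/s^2$. This sampler is gauge equivariant and has span $s$. The phases $\phi$ are uniform and pairwise independent, so $\ct=1/(12s^2)$. The case $s=1$ is the Haar value $1/12$.

Gauge invariance of the output distribution would not be enough for Theorem~\ref{thm:finite}. Take $U_{x,\mu}=\Omega_xe^{i\eta_{x,\mu}}\Omega^\dagger_{x+\hat\mu}$, with independent Haar matrices $\Omega_x$ and small bounded noise $\eta$. This ensemble is locally generated and gauge invariant, and its geometric charge is always zero.

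Theorem~\ref{thm:finite} is also a lower bound on cost. Suppose a four-dimensional sampler as above reproduces a target susceptibility $\chi_*$ to within a factor of two. Then
\begin{equation}
s_q+2nR\ \ge\ \min\big\{L/2,\ (128\chi_*)^{-1/4}\big\}.
\end{equation}
If $\chi_*$ scales as the fourth power of the lattice spacing and the physical volume is fixed, the right-hand side grows as the inverse spacing. No choice of weights and no rescaling of the score avoids this.

\section{Diffusion in continuous time}\label{sec:sde}

Theorem~\ref{thm:finite} loses its content as the step size tends to zero. We now replace the number of steps by the integrated Lipschitz constant of the drift. Consider the Stratonovich equation
\begin{equation}\label{eq:sde}
\dd U_e=i\big[b_e(\mathbf U,t)\,\dd t+\dd W_e\big]\circ U_e,\qquad 0\le t\le\mathcal T,\quad \mathcal T\ge1,
\end{equation}
with Haar initial data and independent algebra-valued Wiener processes $W_e$. Let the drift be translation and gauge covariant, and let $b_{(x,\mu)}$ depend on $x+[-R,R]^D$. In operator norm, assume
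\begin{equation}
\|b_e\|\le M,\qquad\|b_e(\mathbf U,t)-b_e(\mathbf U',t)\|\le\kappa(t)\max_{e'}\|U_{e'}-U'_{e'}\|,\qquad \Gamma=\int_0^{\mathcal T}\kappa\,\dd t<\infty .
\end{equation}

\begin{theorem}\label{thm:sde}
Let $q$ be bounded. There is a constant $C$, depending only on $N$ and $q$, such that the output of Eq.~\eqref{eq:sde} satisfies
\begin{equation}
\ct\ge\frac1{60\,L_*^D}\quad\text{for all }L\ge L_*,\qquad L_*=CR\,\big[\Gamma+\ln(2+MR)\big].
\end{equation}
\end{theorem}

\begin{proof}
We allow any twist, applied to both $b$ and $q$. By Girsanov's theorem the output has a density, so the quantization rules hold almost surely. Constants $C$ may change from line to line.

\emph{Light cone.} We use an estimate of Lieb-Robinson type \cite{LR}. Put $r_j=s_q+jR$. Let $\mathbf U'$ solve Eq.~\eqref{eq:sde} in a box containing $x+[-r_j,r_j]^D$, with the same initial data and noise, and with zero drift wherever the drift would need links outside the box. The noise cancels in
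\begin{equation}
\dd(U_e^\dagger U'_e)=iU_e^\dagger(b'_e-b_e)U'_e\,\dd t .
\end{equation}
Let $d_i(t)$ be the largest value of $\|U_e-U'_e\|$ in $x+[-r_{j-i},r_{j-i}]^D$. Then $d_0\le2$ and $d_i(t)\le\int_0^t\kappa\,d_{i-1}$. On the links of $q_x$, the two solutions therefore differ by at most $2\Gamma^j/j!$. For $j\ge e^3\Gamma$ this is at most $2e^{-2j}$.

\emph{Discontinuous observables.} Let $f$ be $q_x$ or $q_xq_y$. Switch off the drift on the links of $f$ during a final time interval of length $\vartheta=e^{-2j}$. By Girsanov's theorem and Pinsker's inequality, $\langle f\rangle$ changes by at most $CM\sqrt\vartheta$. It becomes the mean at time $\mathcal T-\vartheta$ of the heat-kernel average of $f$. This average has Lipschitz constant at most $C/\sqrt\vartheta$, by the gradient bound for the heat semigroup under nonnegative Ricci curvature \cite{BGL}. We may thus evaluate it on truncated solutions, with a total error of at most
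\begin{equation}
\zeta_j=C(1+M)e^{-j}.
\end{equation}
After enlarging $C$, this has two consequences for $j\ge e^3\Gamma$.
\begin{enumerate}
\item[(a)] If $|x-y|_\infty>2r_j$, then $|{\rm Cov}(q_x,q_y)|\le\zeta_j$. Indeed, solutions truncated to disjoint cubes are independent.
\item[(b)] If $L>4r_j$ and $|x-y|_\infty\le2r_j$, then $\langle q_x\rangle$ and ${\rm Cov}(q_x,q_y)$ are within $\zeta_j$ of numbers that depend only on $j$ and $y-x$. To see this, truncate to one box of size $4r_j$ containing both cubes. There $B=\dd\lambda$, and $\lambda\mathbf U'$ solves the untwisted equation with Haar initial data.
\end{enumerate}

\emph{Comparison of lattices.} Put $L_0=4r_j+1$, and let $\chi_j$ be the sum over $y$ of the approximate covariances in (b). For every $L\ge L_0$ and every twist,
\begin{equation}\label{eq:compare}
L_0^D\,|\ct-\chi_j|\le CL_0^D\sum_{i\ge j}r_{i+1}^D\zeta_i\le C(jR)^{2D}(1+M)e^{-j}.
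\end{equation}
For $L=L_0$, the right-hand side also bounds the difference between the means of $Q$ with and without a twist. Choose $j$ to be a large multiple of $\Gamma+\ln(2+MR)$, so that it is at most $10^{-3}$.

On the lattice of side $L_0$, choose a twist for which $Q\in\ZZ+t$ with $1/3\le t\le2/3$. In either the twisted or the untwisted ensemble, the mean of $Q$ is then at least $1/7$ away from every allowed value. That ensemble has $\Var Q\ge1/49$. Two applications of Eq.~\eqref{eq:compare} give $L_0^D\ct\ge1/49-2\cdot10^{-3}\ge1/60$ for all $L\ge L_0$.
\end{proof}

Theorem~\ref{thm:sde} covers a perfectly trained model whose reverse process is integrated exactly from the Haar prior. Let $p_\tau$ be the Wilson distribution at inverse coupling $\beta$ after drift-free diffusion for a time $\tau$. The best mean-square approximation of range $R$ to the score is $b_e=\nabla_e\ln p_\tau^{\rm box}$, where $p_\tau^{\rm box}$ is the marginal on the box of $e$ and $\nabla_e$ is the group derivative.

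At $\tau=0$ we have $|\nabla_ep|\le C\beta p$ and $|\nabla_{e'}\nabla_ep|\le C(1+\beta)^2p$. These bounds survive marginalization. They also survive the heat flow, which is positive and commutes with group derivatives. Hence $M\le C\beta$ and $\Gamma\le C\mathcal TR^D(1+\beta)^2$, and we may take $L_*=C\mathcal TR^{D+1}(1+\beta)^2$. On large lattices, with $R$ and $\mathcal T$ polynomial in $\beta$, such a model cannot produce the exponentially small $\ct$ expected from asymptotic freedom.

\section{The susceptibility of gapped Yang-Mills theory}\label{sec:ym}

\subsection{Hypothesis and result}

We turn to four-dimensional SU($N$) theory with the Wilson action at $\beta\ge0$. For a three-dimensional periodic cross-section, let $T$ be the transfer operator. It is trace class and positive semidefinite, and its kernel is strictly positive \cite{Transfer}. These properties persist when the cross-section is twisted, since this only changes the positive multiplication operators on either side of $T$. The largest eigenvalue is simple and has a positive normalized eigenfunction $\psi$. We scale $T$ so that this eigenvalue is $1$.

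Define
\begin{equation}\label{eq:eps}
\varepsilon(\ell)=\max\big(\Tr T^\ell-1\big)=\max\sum_{i\ge1}e^{-\ell(E_i-E_0)},
\end{equation}
where the maximum is over untwisted cross-sections with all sides between $2\ell$ and $16\ell$. This is the thermal weight of all excited states at temperature $1/\ell$, including those with electric flux.

\begin{theorem}\label{thm:ym}
There is an absolute constant $\delta>0$ with the following property. Let $N\ge2$ and $\beta\ge0$, and suppose that an integer $\ell\ge2$ satisfies
\begin{equation}\label{eq:gap}
\sum_{k\ge0}16^k\,\varepsilon(2^k\ell)\le\delta .
\end{equation}
Then for every charge density of range $s_q\le\ell$ and every $L=2^k\cdot8\ell$ with $k\ge0$,
\begin{equation}
\ct\ge\frac1{250\,(8\ell)^4}.
\end{equation}
\end{theorem}

In particular, suppose that for some $0<m\le1$ and $A\ge1$,
\begin{equation}\label{eq:massgap}
\varepsilon(\ell)\le Ae^{-m\ell}\qquad\text{for all }\ell\ge1/m .
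\end{equation}
This is the behavior expected of a theory with a unique vacuum and a gap larger than $m$. Condition~\eqref{eq:gap} then holds for $\ell=\lceil(C+\ln A)/m\rceil$, with $C$ absolute. For every charge density of range at most $1/m$ we obtain, along the volumes of the theorem,
\begin{equation}\label{eq:m4}
\ct\ge\frac{c\,m^4}{(1+\ln A)^4},
\end{equation}
with $c>0$ absolute. If Eq.~\eqref{eq:massgap} holds along a continuum limit, with $A$ fixed and $m$ proportional to the lattice spacing, then $\ct$ stays bounded away from zero in physical units. The density may be smoothed over a physical distance, so the bound does not rely on dislocations at the cutoff scale.

The proof has three parts. We express $\langle e^{i\theta Q}\rangle$ as a trace, show that $Q$ fluctuates when $L=8\ell$, and propagate this to larger volumes. All implied constants below are absolute.

\subsection{Reduction to a kernel}

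\begin{lemma}\label{lem:kernel}
Fix a direction, say $1$, and a possibly twisted cross-section with $\varepsilon=\Tr T^\ell-1\le1/10$. Let $q$ have range $s_q\le\ell$, and let the sides of the cross-section exceed $2s_q$. There are kernels $K_\theta$ on a probability space, with $|K_\theta|\le1$ and $K_0\equiv1$, which are continuous in $\theta$ in Hilbert-Schmidt norm and satisfy
\begin{equation}
\langle e^{i\theta Q}\rangle=\Tr K_\theta^n+O(\varepsilon)\qquad\text{for }L_1=2n\ell,\quad n\in\{4,8\}.
\end{equation}
With an additional twist in the $(12)$-plane, the trace is replaced by $\Tr(\Omega K_\theta^n)$. Here $\Omega$ is unitary, commutes with $K_\theta$, fixes the constant function and obeys $\Omega^N=1$.
\end{lemma}

\begin{proof}
Let $X_j$ denote the links in the wall $2\ell j\le x_1\le2\ell j+\ell$, and let $X_j^\mp$ be its first and last slices. Let $w(X)$ be the Boltzmann weight of a wall, which integrates over the interior to $T^\ell(X^-,X^+)$. The walls have joint density
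\begin{equation}
\frac1{\Tr T^{2n\ell}}\prod_{j=0}^{n-1}w(X_j)\,T^\ell(X_j^+,X_{j+1}^-),\qquad X_n=X_0 .
\end{equation}
The normalization is $1+O(\varepsilon)$. Replace the displayed factors $T^\ell$, one at a time, by the projector $\Pi=|\psi\rangle\langle\psi|$. Each replacement changes the product in $L^1$ by
\begin{equation}
\int|T^\ell-\Pi|(y,y')\,Y(y',y)\,\dd y\,\dd y'\le\|T^\ell-\Pi\|_{\rm HS}\|Y\|_{\rm HS}\le\varepsilon(1+\varepsilon),
\end{equation}
where $Y$ is a product of factors $T^\ell$ and $\Pi$ and has a nonnegative kernel. Up to $O(\varepsilon)$ in total variation, the walls are therefore independent, with common law $\rho(\dd X)=\psi(X^-)w(X)\psi(X^+)\,\dd X$.

Let $Q_j$ be the sum of $q_x$ over $2\ell j\le x_1<2\ell(j+1)$. As $s_q\le\ell$, it depends only on $X_j$, $X_{j+1}$ and the links between them. Given the walls, the $Q_j$ are independent. The first claim follows with
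\begin{equation}
K_\theta(X,X')=\mathbb E\big[e^{i\theta Q_0}\,\big|\,X_0=X,\ X_1=X'\big],
\end{equation}
acting on $L^2(\rho)$. This kernel does not depend on $n$, and it is continuous in $\theta$ by dominated convergence.

A $(12)$-twist is equivalent to the boundary condition $X_n=\gamma X_0$, where $\gamma$ multiplies all links $(x,2)$ with $x_2=0$ by a fixed element of $Z$. Since $\dd\gamma=1$, this map preserves every local function, and hence $T$, $\psi$, $\rho$ and $K_\theta$. Let $\Omega$ be the unitary operator it induces. The normalization is now $\Tr(\Omega T^{2n\ell})=1+O(\varepsilon)$, and the same replacements prove the second claim.
\end{proof}

The last paragraph also compares the twisted and untwisted partition functions. For any $L_1\ge\ell$,
\begin{equation}\label{eq:ratio}
1-2\varepsilon\le\frac{\tilde{\mathcal Z}}{\mathcal Z}=\frac{\Tr(\Omega T^{L_1})}{\Tr T^{L_1}}\le1 .
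\end{equation}
This does not involve $q$, and the upper bound holds for every cross-section.

\begin{lemma}\label{lem:spec}
Let $K$ be a kernel on a probability space with $|K|\le1$. Let $\nu_0,\nu_1,\dots$ be its eigenvalues, counted with algebraic multiplicity and ordered by decreasing modulus. If $v=1-|\Tr K^4|$, then
\begin{equation}
|\nu_0|^2\ge1-v,\qquad\sum_{i\ge1}|\nu_i|^2\le v,\qquad
1-|\Tr K^8|\ge g(v):=1-\Big(1-\frac v2\Big)^4-\Big(\frac v2\Big)^4 .
\end{equation}
On $[0,1]$ one has $0\le g'\le2$ and $g(v)\ge2v-\frac32v^2$.
\end{lemma}

\begin{proof}
The Weyl and Lidskii theorems \cite{Simon} give $\sum_i|\nu_i|^2\le\|K\|_{\rm HS}^2\le1$ and $\Tr K^n=\sum_i\nu_i^n$ for $n\ge2$. With $p=|\nu_0|^2$, this implies
\begin{equation}
2p-1=p^2-(1-p)^2\le|\Tr K^4|\le p .
\end{equation}
Thus $1-v\le p\le1-v/2$, which gives the first two claims. The numbers $|\nu_i|^2$ have sum at most $1$ and are each at most $1-v/2$, which is at least $1/2$. By convexity, the sum of their fourth powers is at most $(1-v/2)^4+(v/2)^4$. The properties of $g$ follow by differentiating and expanding it.
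\end{proof}

\subsection{Fluctuations at one scale}

Let $\varphi(\theta)=\langle e^{i\theta Q}\rangle$ for $L=8\ell$. We claim that, if $\delta$ is small enough,
\begin{equation}\label{eq:seed}
1-|\varphi(\theta_0)|\ge1/10\qquad\text{for some }\theta_0\in(0,2\pi].
\end{equation}
Suppose this fails. Let $\varphi_1$ be the characteristic function with the twist $B_a^{1/N}$. Let $\varphi_2$ be the one with the further twist $\bar B_b^{\,l/N}$, where $l=\lfloor N/2\rfloor$.

Apply Lemma~\ref{lem:kernel} in direction $1$. For small $\delta$, we have $v=1-|\Tr K_\theta^4|\le0.11$ on all of $[0,2\pi]$. The operator $K_\theta$ is block diagonal with respect to the eigenspaces of $\Omega$. Consider the squared Hilbert-Schmidt norm of the block with $\Omega=1$. By Lemma~\ref{lem:spec}, it is at least $0.89$ if this block contains $\nu_0$, and at most $0.11$ otherwise. It is continuous in $\theta$ and equals $1$ at $\theta=0$. Hence $\nu_0$ stays in this block, and
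\begin{equation}
|\Tr(\Omega K_\theta^4)-\Tr K_\theta^4|\le2\sum_{i\ge1}|\nu_i|^4\le2v^2 .
\end{equation}
It follows that $|\varphi_1-\varphi|\le2(0.11)^2+O(\delta)\le0.03$ on $[0,2\pi]$.

We next repeat the argument in direction $3$, whose cross-section now carries the $(12)$-twist. We must first check that its normalized transfer operator $\tilde T$ satisfies the hypothesis of Lemma~\ref{lem:kernel}. Let $\mathcal Z(t)$ and $\tilde{\mathcal Z}(t)$ be the partition functions without and with this twist, for $L_3=t$ and all other sides equal to $8\ell$. Using Eq.~\eqref{eq:ratio} in direction $1$,
\begin{equation}
\Tr\tilde T^\ell\le\frac{(\Tr\tilde T^\ell)^2}{\Tr\tilde T^{2\ell}}
=\frac{\tilde{\mathcal Z}(\ell)^2}{\tilde{\mathcal Z}(2\ell)}
\le\frac{\mathcal Z(\ell)^2}{[1-2\varepsilon(\ell)]\,\mathcal Z(2\ell)}
\le\frac{[1+\varepsilon(\ell)]^2}{1-2\varepsilon(\ell)}=1+O(\delta).
\end{equation}
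The lemma therefore applies. Since $1-|\varphi_1|\le0.13$, we now have $v\le0.14$, and so $|\varphi_2-\varphi_1|\le2(0.14)^2+O(\delta)\le0.05$.

Together these bounds give $|\varphi_2(2\pi)-\varphi(2\pi)|\le0.08$. But Eq.~\eqref{eq:Q4} says that
\begin{equation}\label{eq:anomaly}
\varphi(2\pi)=1,\qquad\varphi_2(2\pi)=e^{-2\pi il/N}.
\end{equation}
These numbers differ by at least $\sqrt3$, because $1/3\le l/N\le1/2$. This contradiction proves Eq.~\eqref{eq:seed}.

\subsection{Large volumes}

Starting from the cube of side $8\ell$, double one side at a time, cycling through the four directions. After $j$ doublings the volume is $2^j(8\ell)^4$, and for $j=4k$ the lattice is a cube of side $2^k\cdot8\ell$. Let $v_j(\theta)=1-|\langle e^{i\theta Q}\rangle|$ on the $j$th lattice.

For the step from $j$ to $j+1$, apply Lemmas~\ref{lem:kernel} and \ref{lem:spec} in the doubled direction, with $\ell$ replaced by $\ell_j=2^{\lfloor j/4\rfloor}\ell$. Since $|g'|\le2$, there is an absolute constant $C_0$ such that
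\begin{equation}\label{eq:step}
v_{j+1}(\theta)\ge g\big(v_j(\theta)\big)-C_0\,\varepsilon(\ell_j).
\end{equation}
We also have $v_j(\theta)=\min_\alpha\langle1-\cos(\theta Q-\alpha)\rangle$. The inequalities $1-\cos2y\le4(1-\cos y)$ and $1-\cos y\le y^2/2$ then give
\begin{equation}\label{eq:elem}
v_j(\theta/2)\ge\tfrac14v_j(\theta),\qquad v_j(\theta)\le\tfrac12\theta^2\Var Q .
\end{equation}

Put $u_j=v_j(2^{-j}\theta_0)$. Then $u_0\ge1/10$, and since $g$ is increasing, $u_{j+1}\ge g(u_j/4)-C_0\varepsilon(\ell_j)$. Define
\begin{equation}
y_0=\tfrac1{10},\qquad y_{j+1}=y_j-\tfrac3{16}\,2^{-j}y_0^2-2^{j+1}C_0\,\varepsilon(\ell_j).
\end{equation}
By Eq.~\eqref{eq:gap}, $y_j\ge0.1-0.00375-30C_0\delta$, which is at least $0.09$ for small $\delta$. The bound $g(v)\ge2v-\frac32v^2$ shows by induction that $u_j\ge2^{-j}y_j$. The second inequality in Eq.~\eqref{eq:elem} now gives
\begin{equation}
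\Var Q\ge\frac{2u_j}{(2^{-j}\theta_0)^2}\ge\frac{0.18}{4\pi^2}\,2^j\ge\frac{2^j}{250}.
\end{equation}
Dividing by the volume proves Theorem~\ref{thm:ym}. \qed

Quantization entered only through Eq.~\eqref{eq:anomaly}. The theorem therefore extends to any gauge-invariant density of range at most $\ell$ for which those two identities hold to within $1/2$ at $L=8\ell$. This allows for smoothed field-theoretic charges that are only approximately quantized.

\section{Conclusions and outlook}

The fractional charge of a twisted lattice forces topological fluctuations in the untwisted ensembles considered here. For local equivariant samplers started from the Haar measure, this excludes collapse onto one sector on large lattices, regardless of training. It also sets a minimum range for reaching a given susceptibility. For four-dimensional SU($N$) Yang-Mills theory, it shows that the finite-volume gap \eqref{eq:massgap} implies a susceptibility of at least order $m^4$, uniformly in the lattice spacing.

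The results have three limitations. First, the gap hypothesis is assumed, and proving it near the continuum limit is a form of the mass gap problem. Second, the sampler bounds require lattices larger than the range of the sampler, and they do not show that the sector weights are correct. Third, they apply before any reweighting or lattice-wide accept/reject step, such as the final Metropolis adjustment used in Ref.~\cite{Aarts}.

It would be useful to find the optimal four-dimensional constant in Theorem~\ref{thm:finite}, which would give a benchmark for SU(3) architectures. Fundamental quarks break the center symmetry used in our proofs, and a bound for full QCD would have to vanish with the quark mass.

\appendix

\section{Fractional charge from integer charge}\label{app:frac}

Let $q$ be a gauge-invariant function on $[0,s_q]^4$ with the two defining properties of a geometric charge on sufficiently large untwisted lattices:
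\begin{enumerate}
\item[(i)] $Q$ is an integer almost everywhere;
\item[(ii)] for given fluxes, $Q$ equals its continuum value in a neighborhood of each diagonal field of constant field strength.
\end{enumerate}
We show that Eq.~\eqref{eq:Q4} holds for all large $L$. It then holds for all $L>2s_q$ after enlarging $s_q$ if necessary.

Let $B=B_a^{k/N}\bar B_b^{\,l/N}$ with $0\le k,l<N$, and let $\mathbf U'$ differ from $\mathbf U$ on one link. The affected densities lie in a box of size $2s_q$, on which $B=\dd\lambda$. Extend $\lambda$ arbitrarily to the whole lattice. By (i), almost surely
\begin{equation}
Q(\mathbf U';B)-Q(\mathbf U;B)=Q(\lambda\mathbf U')-Q(\lambda\mathbf U)\in\ZZ .
\end{equation}
Thus $e^{2\pi iQ(\mathbf U;B)}$ is almost everywhere independent of each link, and hence almost everywhere constant.

To find the constant, let $H={\rm diag}(\frac1N,\dots,\frac1N,\frac1N-1)$, so that $e^{2\pi iH}=\omega$ and $\Tr H^2=1-1/N$. There is a diagonal field whose twisted $(12)$- and $(34)$-plaquettes equal $e^{2\pi ikH/L^2}$ and $e^{2\pi ilH/L^2}$, with all other plaquettes trivial. It exists because the corresponding untwisted plaquettes multiply to $1$ over each coordinate plane.

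Lift this field to the covering lattice on which $L_1$ and $L_3$ are multiplied by $N$. There the twist has trivial flux and can be absorbed into the links. The result is an untwisted field of constant field strength, with fluxes $2\pi NkH$ and $2\pi NlH$ and continuum charge $N^2kl\Tr H^2$. The covering has degree $N^2$. By (ii), $Q(\mathbf U;B)=kl-kl/N$ on an open set, which proves Eq.~\eqref{eq:Q4}.

\section{Probabilities of individual sectors}\label{app:atoms}

We prove Eq.~\eqref{eq:atoms}, with $\mathbf U^0$ and $\xi$ fixed as in Section~\ref{sec:finite}. By enlarging $C$ we may assume $L\ge12s$. We first find a center field $\lambda$, supported in a cube of side $9s$, such that
\begin{equation}\label{eq:move}
\mathbb P\big(F(\lambda z)\ne F(z)\big)\ge\frac1{2N}.
\end{equation}

In two dimensions, let $\lambda=e^{i\pi/N}$ on the links $(x,2)$ with $x_2=0$ and $0<x_1\le3s$, and $\lambda=1$ elsewhere. Then $\dd\lambda$ consists of two opposite elementary twists, at $a=(0,0)$ and $a'=(3s,0)$. Hence $F(\lambda z)-F(z)=\Delta_a+\Delta_{a'}$. The two terms depend on disjoint sets of links, so they are independent.

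By Eq.~\eqref{eq:fourier}, $\Delta_a$ contains only characters that are changed by $\lambda$. It therefore sums to zero over each orbit of $z\mapsto\lambda z$. As $\Delta_a\in\ZZ+1/2$, it is not constant on any orbit. The orbits have $2N$ points, so $\Delta_a$ takes no value with probability above $1-1/(2N)$. This gives Eq.~\eqref{eq:move}.

In four dimensions, let $\lambda=\omega$ on the links $(x,2)$ with $x_2=0$, $0<x_1\le3s$ and $-3s\le x_3,x_4\le6s$. Define $\bar\lambda$ by exchanging the directions $(1,2)$ and $(3,4)$. Only boxes that meet the supports of both fields contribute to
\begin{equation}\label{eq:second}
[F(\lambda\bar\lambda z)-F(\bar\lambda z)]-[F(\lambda z)-F(z)].
\end{equation}
Such boxes do not reach the cutoffs at $-3s$ and $6s$. On them, $\dd\lambda$ and $\dd\bar\lambda$ each agree with a pair of opposite elementary twists at distance $3s$. Thus Eq.~\eqref{eq:second} is a sum of four independent terms of the form \eqref{eq:mixed}, with $k,l=\pm1$.

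Each of these terms lies in $\ZZ\pm1/N$ and sums to zero over the orbits of $z\mapsto\lambda z$, which have $N$ points. As before, Eq.~\eqref{eq:second} is nonzero with probability at least $1/N$. Its two brackets have the same law, which gives Eq.~\eqref{eq:move}.

Now place $J=\lfloor L/12s\rfloor^D$ cubes of side $9s$ on a grid of spacing $12s$, and condition on $z$ outside them. Then $F$ is a constant plus a sum of $J$ independent variables $Y_j$, each with values in a translate of $\ZZ$. Let $p_j$ be the largest conditional probability of a single value of $Y_j$. The $p_j$ depend on disjoint neighborhoods of the cubes, so they are independent.

A translate of $\lambda$ inside cube $j$ preserves the conditional law of $z$. It therefore changes $Y_j$ with conditional probability at most $2(1-p_j)$. Since Eq.~\eqref{eq:move} holds for every translate, $\langle1-p_j\rangle\ge1/(4N)$.

Let $S=\sum_j(1-p_j)$. Then $\langle S\rangle\ge J/(4N)$ and $\Var S\le\langle S\rangle$, so $\mathbb P(S<\langle S\rangle/2)\le4/\langle S\rangle$. The Kolmogorov-Rogozin inequality \cite{Rogozin} states that no value of $\sum_jY_j$ has conditional probability above $CS^{-1/2}$, with $C$ absolute. Hence $\mathbb P(F=k)\le C'\sqrt{N/J}$ for every $k$. Averaging over $\mathbf U^0$ and $\xi$ proves Eq.~\eqref{eq:atoms}. \qed

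\begin{thebibliography}{99}
\bibitem{Schaefer} S.~Schaefer, R.~Sommer and F.~Virotta, Nucl. Phys. B \textbf{845}, 93 (2011).
\bibitem{Kanwar} G.~Kanwar \textit{et al.}, Phys. Rev. Lett. \textbf{125}, 121601 (2020).
\bibitem{Zhu} Q.~Zhu, G.~Aarts, W.~Wang, K.~Zhou and L.~Wang, JHEP \textbf{03}, 111 (2026), arXiv:2502.05504.
\bibitem{Aarts} G.~Aarts, D.~E.~Habibi, A.~Ipp, D.~I.~M\"uller, T.~R.~Ranner, L.~Wang, W.~Wang and Q.~Zhu, arXiv:2611.03530; see also arXiv:2601.19552 and arXiv:2611.27821.
\bibitem{Favoni} M.~Favoni, A.~Ipp, D.~I.~M\"uller and D.~Schuh, Phys. Rev. Lett. \textbf{128}, 032003 (2022).
\bibitem{Hu} F.~Hu, G.~Liu, Y.~F.~Zhang and X.~Gao, arXiv:2508.06614.
\bibitem{Xi} W.~Xi, arXiv:2606.09705.
\bibitem{DelBono} L.~M.~Del~Bono, G.~Biroli, P.~Charbonneau and M.~Gabri\'e, arXiv:2605.12597.
\bibitem{WV} E.~Witten, Nucl. Phys. B \textbf{156}, 269 (1979); G.~Veneziano, Nucl. Phys. B \textbf{159}, 213 (1979).
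\bibitem{Review} C.~Bonanno, C.~Bonati and M.~D'Elia, arXiv:2604.28035.
\bibitem{Unsal} M.~\"Unsal, Phys. Rev. D \textbf{86}, 105012 (2012), arXiv:1201.6426.
\bibitem{Seiler} E.~Seiler, Phys. Lett. B \textbf{525}, 355 (2002).
\bibitem{tHooft} G.~'t~Hooft, Nucl. Phys. B \textbf{153}, 141 (1979); Commun. Math. Phys. \textbf{81}, 267 (1981).
\bibitem{vanBaal} P.~van~Baal, Commun. Math. Phys. \textbf{85}, 529 (1982).
\bibitem{GKKS} D.~Gaiotto, A.~Kapustin, Z.~Komargodski and N.~Seiberg, JHEP \textbf{05}, 091 (2017).
\bibitem{Abe} M.~Abe, O.~Morikawa, S.~Onoda, H.~Suzuki and Y.~Tanizaki, arXiv:2303.10977.
\bibitem{Chatterjee} S.~Chatterjee, Commun. Math. Phys. \textbf{385}, 1007 (2021), arXiv:2006.16229.
\bibitem{ER} M.~Engelhardt and H.~Reinhardt, Nucl. Phys. B \textbf{567}, 249 (2000).
\bibitem{AGL} M.~Aizenman, S.~Goldstein and J.~L.~Lebowitz, J. Stat. Phys. \textbf{103}, 601 (2001).
\bibitem{Oshikawa} M.~Oshikawa, Phys. Rev. Lett. \textbf{84}, 1535 (2000).
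\bibitem{Luscher} M.~L\"uscher, Commun. Math. Phys. \textbf{85}, 39 (1982).
\bibitem{GLSW} M.~G\"ockeler, M.~L.~Laursen, G.~Schierholz and U.-J.~Wiese, Commun. Math. Phys. \textbf{107}, 467 (1986).
\bibitem{LR} E.~H.~Lieb and D.~W.~Robinson, Commun. Math. Phys. \textbf{28}, 251 (1972).
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \textit{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\bibitem{Transfer} M.~L\"uscher, Commun. Math. Phys. \textbf{54}, 283 (1977); K.~Osterwalder and E.~Seiler, Ann. Phys. \textbf{110}, 440 (1978).
\bibitem{Simon} B.~Simon, \textit{Trace Ideals and Their Applications}, 2nd ed. (American Mathematical Society, 2005).
\bibitem{Rogozin} B.~A.~Rogozin, Theory Probab. Appl. \textbf{6}, 94 (1961).
\end{thebibliography}

\end{document}
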